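# MomentMix: Sharp Limits of Small Proxies for Bilevel Data Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Data weights for a large model are usually learned on a proxy: a smaller model, a subsample of each source, and a small validation set. Bilevel convergence theory describes how fast the proxy problem is solved, but not whether its solution is useful at full scale. This paper determines what any method can achieve from a proxy, for Gaussian least squares with $d$ features and condition number $\kappa$. Suppose the proxy has $D$ random features, $n\le d$ examples per source and $n_0\le n$ validation examples, and let $c=nD/d^2$ be its relative cost. Asymptotically, and away from the thresholds, the minimax regret on the full model lies between constant multiples of $\rho^k$ and $k\rho^k$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $k=\lceil \log n_0/\log(1/c)\rceil$. The validation set therefore limits the possible saving: the regret can vanish if and only if $c=n_0^{-o(1)}$. The upper bound is attained by an explicit estimator, **MomentMix**, whereas reusing the proxy's own optimal weights can incur constant regret. For polynomially cheaper proxies with arbitrary source sizes, we also identify the exact limit of the minimax regret.

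## 1 Introduction

The proportions in which data sources are mixed have a large effect on a language model. Choosing them is a bilevel problem,

$$
\min_{p\in\Delta_m} L_0(w_*(p))\quad\text{s.t.}\quad w_*(p)=\arg\min_w\sum_{i=1}^m p_iL_i(w), \tag{1}
$$

where $\Delta_m$ is the simplex, $L_i$ is the loss on source $i$, and $L_0$ is the loss on the validation distribution.

Problem (1) is rarely solved at the scale where its answer is needed. DoReMi (Xie et al., 2023) and RegMix (Liu et al., 2024) choose weights with small models. ScaleBiO (Pan et al., 2025) runs a first-order bilevel method on models with about 30B parameters, yet it also works with a proxy. Its instruction-following weights come from 3,000 examples per source and 1,200 validation examples, and its 70B model is trained with weights learned at 8B. Pan et al. find that this transfer helps, but that the learned weights differ widely between model families. They ask whether optimal datasets exist across models.

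A convergence rate cannot say whether such a transfer is sound, because it concerns only the problem given to the optimizer. This leaves a basic question:

> *How small can a proxy be and still determine the right data weights for the full model?*

We answer it for high-dimensional least squares. The contributions are as follows.

- **A law for the cheapest proxy.** The achievable regret is governed by one ratio, $\log n_0/\log(1/c)$ (Theorem 1). The lower bound covers every use of the proxy data, including bilevel optimization, regression over training runs, and extrapolation of fitted scaling laws.
- **An exact description of what a proxy reveals.** Each mixed moment of the sources has its own visibility threshold. The minimax regret converges to that of a learner who is told the visible moments and nothing else (Theorem 2).
- **A method that improves on direct transfer.** MomentMix attains the law of Theorem 1. Solving the small model's bilevel problem exactly can leave constant regret, even with unlimited data (Proposition 1).

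## 2 Related Work

| Work | Sources | Restricted resources | Guarantee |
|---|---|---|---|
| Pan et al. (2025) | many | not modeled | stationarity on the given problem |
| Gu et al. (2025) | two | model capacity | the best mixture can change with scale |
| Verzelen and Gassiat (2018) | one | samples | limits on estimating explained variance |
| Kong and Valiant (2018) | one | samples | $d^{1-1/\Theta(\log(1/\varepsilon))}$ samples to estimate the optimal loss |
| This paper | many | model, training data, validation data | exact limit of the minimax regret |

*Table 1: Comparison with the closest results.*

### 2.1 Bilevel Optimization

Kwon et al. (2023) gave a fully first-order stochastic method, on which ScaleBiO builds. The optimal dependence on accuracy for finding a stationary point with this oracle is now known (Gu, Wu and Yang, 2026). Xiao and Chen (2024) prove global convergence for certain linear models, and Das et al. (2026) study the number of inner steps in data mixing. In all of this work, the optimizer has access to the model whose performance is measured.

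### 2.2 Data Reweighting

MixMin (Thudi et al., 2025) shows that (1) becomes convex for expressive models without covariate shift, and reports good transfer from weak proxies. Wang et al. (2025) question the reliability of small training runs, and Gu et al. (2025) show that the best mixture can shift with capacity. Dai and Zheng (2026) and Wu et al. (2026) study scaling laws for mixtures. To our knowledge, no earlier work determines the minimax regret of choosing weights from a proxy.

### 2.3 Estimation from Few Samples

The closest technical work concerns one distribution observed with all its features. Kong and Valiant (2018) estimate its optimal loss by polynomial approximation and unbiased moment estimators. Our upper bound adapts this idea and combines it with moment estimation from Gaussian sketches (Li, Nguyen and Woodruff, 2014). Planting low-rank instances with matching moments is due to Verzelen and Gassiat (2018) and Kong and Valiant (2018).

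Reweighting adds covariances that do not commute, very unequal sample sizes, and missing features. Our main technical contribution is a lower bound that is sharp in all of these at once. It uses corrections familiar from approximate message passing (Bayati and Montanari, 2011) and from non-backtracking walks (Sodin, 2007).

## 3 Methods

### 3.1 Problem Formulation

Fix $m\ge2$ and $\kappa>1$. An *instance* $P$ consists of a validation distribution $P_0$ and sources $P_1,\dots,P_m$ on $\mathbb R^d\times\mathbb R$ that satisfy the following.

**Assumption 1.** Under each $P_i$, the pair $(x,y)$ is centered Gaussian, $\mathbb E y^2\le1$, and $\Sigma_i=\mathbb E xx^\top$ satisfies $\kappa^{-1}I\preceq\Sigma_i\preceq I$.

Write $b_i=\mathbb E_{P_i}[yx]$, $\Sigma_p=\sum_{i\ge1}p_i\Sigma_i$ and $b_p=\sum_{i\ge1}p_ib_i$. With squared loss, the objective of (1) is, up to an additive constant,

$$
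F_P(p)=w^\top\Sigma_0w-2b_0^\top w,\qquad w=\Sigma_p^{-1}b_p .
$$

The *regret* of $p$ is $\mathrm{Reg}_P(p)=F_P(p)-\min_{\Delta_m}F_P$. Since $\|b_i\|\le1$, the regret is bounded and is Lipschitz in $p$, in the $b_i$, and in the $\Sigma_i$ in operator norm. The constants do not depend on $d$.

**The proxy.** A smaller member of the model family sees $D\le d$ random features $O^\top x$, where $O\in\mathbb R^{d\times D}$ is a uniformly random matrix with orthonormal columns. The learner receives $O$ and, for each $i\in\{0,\dots,m\}$, a set of $N_i\ge1$ independent pairs $(O^\top x,y)$ with $(x,y)\sim P_i$. We allow $N_i=\infty$. The case $D=d$ is the full model with subsampled data. The minimax regret is

$$
\mathcal R=\inf_{\hat p}\ \sup_P\ \mathbb E\,\mathrm{Reg}_P(\hat p),
$$

where $\hat p$ is any randomized function of these observations.

Put $n_i=\min(N_i,d)$. Limits are taken along any sequence of sizes $(d,D,N_0,\dots,N_m)$ with $d\to\infty$. Throughout,

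$$
\mu=\frac{\kappa+1}{2\kappa},\qquad h=\frac{\kappa-1}{2\kappa},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

### 3.2 Reformulation by Moments

A *word* is a sequence $\omega=(i_1,\dots,i_\ell)$ of letters from $\{0,\dots,m\}$, of length $|\omega|=\ell\ge2$. Its *moment* and *strength* are

$$
M_\omega(P)=b_{i_1}^\top\Sigma_{i_2}\cdots\Sigma_{i_{\ell-1}}b_{i_\ell},
\qquad
s_\omega=d\Big(\frac Dd\Big)^{\ell-1}\prod_{j=1}^{\ell}\frac{n_{i_j}}d . \tag{2}
$$

Short words nearly determine the full-scale objective.

**Lemma 1.** For each $k\ge1$ there is a function $F^{(k)}_P$ with $\sup_p|F_P(p)-F_P^{(k)}(p)|\le C_\kappa k\rho^k$ for every instance $P$. It is a linear combination of the moments of the words that have length at most $k$ and contain the letter $0$ exactly once. The coefficients are polynomials in $p$ depending only on $k,m,\kappa$.

The explicit formula is (5) in Appendix A.

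### 3.3 Proposed Algorithm

MomentMix estimates these moments and minimizes the resulting polynomial. Like ScaleBiO, it updates one block of coordinates at a time. Each step uses a fresh block and a fresh minibatch, which removes the bias caused by the small model.

**Algorithm 1** (MomentMix of order $k$)

1. Draw a $d\times D$ standard Gaussian matrix $G$. Replace each feature vector by $z=(G^\top G)^{1/2}O^\top x$.
2. For each word $\omega=(i_1,\dots,i_\ell)$ in Lemma 1:
   - Take disjoint coordinate blocks $z^{(1)},\dots,z^{(\ell-1)}$ of size $q=\lfloor D/\ell\rfloor$. Take disjoint minibatches $\mathcal B_1,\dots,\mathcal B_\ell$, where $\mathcal B_j$ has $\lfloor n_{i_j}/\ell\rfloor$ examples from $P_{i_j}$.
   - Set $g\leftarrow q^{-1}\operatorname{avg}_{\mathcal B_1} yz^{(1)}$.
   - For $j=2,\dots,\ell-1$, set $g\leftarrow q^{-1}\operatorname{avg}_{\mathcal B_j}\langle g,z^{(j-1)}\rangle z^{(j)}$.
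   - Set $\hat M_\omega\leftarrow\operatorname{avg}_{\mathcal B_\ell}y\langle g,z^{(\ell-1)}\rangle$.
3. Substitute the $\hat M_\omega$ into $F^{(k)}$ and output a minimizer over $\Delta_m$.

**Lemma 2.** For any word with $s_\omega\ge\ell$, step 2 gives an unbiased estimate of $M_\omega(P)$ with variance at most $(8\ell)^{2\ell}/s_\omega$.

### 3.4 Theoretical Results

The first theorem covers the usual design, in which the training sources have equal size and the validation set is no larger.

**Theorem 1.** Let $N_0\le N_1=\dots=N_m$, let $c=n_1D/d^2$, and fix $k\ge1$.

(i) If $n_0c^{k-1}\ge k$, then on every instance MomentMix of order $k$ satisfies

$$
\mathbb E\,\mathrm{Reg}_P(\hat p)\le 2C_\kappa k\rho^k+\frac{C_{\kappa,m,k}}{\sqrt{n_0c^{k-1}}}.
$$

(ii) If $n_0c^{k}\to0$, then

$$
\liminf\mathcal R\ \ge\ \frac{\kappa-1}{2\kappa}\,\rho^k .
$$

The cost $c$ compares the proxy's data matrix with the $d\times d$ data matrix needed to fit the full model.

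**Corollary 1.** In the setting of Theorem 1, suppose $n_0\to\infty$. Then $\mathcal R\to0$ if and only if $\log(1/c)/\log n_0\to0$. If $c=n_0^{-\beta+o(1)}$ with $\beta>0$ and $1/\beta$ not an integer, then for $k=\lceil1/\beta\rceil$,

$$
h\rho^k\le\liminf\mathcal R\le\limsup\mathcal R\le2C_\kappa k\rho^k .
$$

So as $\varepsilon\to0$, the largest saving compatible with regret $\varepsilon$ is a factor $n_0^\beta$ with $\beta\sim\log(1/\rho)/\log(1/\varepsilon)$.

The second theorem gives the exact limit and allows arbitrary source sizes. For a finite set of words $\mathcal W$, write $M_{\mathcal W}(P)=(M_\omega(P))_{\omega\in\mathcal W}$ and define

$$
R(\mathcal W)=\sup_M\ \inf_\pi\ \sup_{P:\,M_{\mathcal W}(P)=M}\ \mathbb E_{p\sim\pi}\mathrm{Reg}_P(p).
$$

Here $P$ ranges over instances of all dimensions, $M$ over attainable moment vectors, and $\pi$ over distributions on $\Delta_m$. This is the minimax regret of a learner who sees no data but is told the moments in $\mathcal W$. It involves neither $d$ nor the sample sizes.

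**Theorem 2.** Suppose $D\max_i n_i\le d^{2-\delta}$ for some fixed $\delta>0$. Let

$$
\mathcal W^-=\{\omega:s_\omega\to\infty\},\qquad\mathcal W^+=\{\omega:s_\omega\not\to0\}.
$$

Both sets are finite, and

$$
R(\mathcal W^+)\le\liminf\mathcal R\le\limsup\mathcal R\le R(\mathcal W^-).
$$

In particular, if every strength tends to $0$ or $\infty$, then $\mathcal R\to R(\mathcal W^-)$.

For example, if $n_i\asymp d^{1-a_i}$ and $D\asymp d^{1-a}$, then $\omega\in\mathcal W^-$ exactly when

$$
a_{i_1}+\dots+a_{i_\ell}+(\ell-1)a<1. \tag{3}
$$

The difficulty in the lower bound is that competing instances can both be easy to distinguish from pure noise, so they must be compared directly. We show that, given the features, the labels are nearly Gaussian. Their covariance expands into one term per word, and the term for $\omega$ has expected squared Frobenius norm $O(s_\omega)$. This matches the variance in Lemma 2. Supporting lemmas are in Appendices A and B, and the theorems are proved in Appendix C.

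## 4 Examples

Both examples have two distinct sources, and $p\in[0,1]$ denotes the weight of source 1. For $m>2$, the remaining sources are copies of source 2. All labels have variance 1.

### 4.1 Direct Transfer

**Proposition 1.** There is an instance on which the exact solution of the proxy's bilevel problem, computed with unlimited data, has expected regret at least $\frac{(\kappa-1)^2}{\kappa}(1-D/d)^2$.

*Proof.* For a unit vector $e$, take $\Sigma_0=I$, $\Sigma_1=\Sigma_2=I-2h\,ee^\top$, $b_0=b_1=e/\sqrt\kappa$ and $b_2=0$. Then $\mathrm{Reg}_P(p)=(\kappa p-1)^2/\kappa$.

Let $g=\|O^\top e\|^2$. The proxy's trained parameter is $p\,O^\top b_0/(1-2hg)$, and its validation loss is minimized at the parameter $O^\top b_0$. The proxy therefore selects $p=1-2hg$, whose regret is $(\kappa-1)^2(1-g)^2/\kappa$. Apply Jensen's inequality with $\mathbb Eg=D/d$. ∎

### 4.2 Two Targets with Opposite Optimal Mixtures

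**Proposition 2.** For each $k\ge1$ there are instances $P^+$ and $P^-$ that differ only in $b_0$, agree on all moments of length at most $k$, and satisfy

$$
\tfrac12\big(\mathrm{Reg}_{P^+}(p)+\mathrm{Reg}_{P^-}(p)\big)\ge h\rho^k\quad\text{for all }p.
$$

*Proof.* We use Chebyshev nodes, as in classical lower bounds for Krylov methods, and the Poisson kernel identity

$$
\frac1{\mu-h\cos\vartheta}=\sqrt\kappa\sum_{l\in\mathbb Z}\rho^{|l|}\cos(l\vartheta). \tag{4}
$$

Let $\Gamma$ and $J$ be diagonal, with entries $\mu-h\cos(j\pi/k)$ and $(-1)^j$ for $0\le j<2k$. Let $e$ be a constant vector scaled so that $e^\top\Gamma^{-1}e=1/2$.

The average of $\cos(lj\pi/k)$ over $j$ is $1$ if $l$ is an even multiple of $k$, and $0$ otherwise. With the extra factor $(-1)^j$, the same holds for odd multiples. Hence

$$
e^\top J\Gamma^te=0\quad(0\le t<k),\qquad \xi:=\frac{e^\top J\Gamma^{-1}e}{e^\top\Gamma^{-1}e}=\frac{2\rho^k}{1+\rho^{2k}}\ge\rho^k .
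$$

On $\mathbb R^{2k}\oplus\mathbb R^2$, define

$$
\begin{aligned}
\Sigma_0&=\Gamma\oplus I_2, & b_0^\pm&=(\pm Je,-\tfrac12,-\tfrac12),\\
\Sigma_1&=\Gamma\oplus\operatorname{diag}(1,\kappa^{-1}), & b_1&=h(e,1,0),\\
\Sigma_2&=\Gamma\oplus\operatorname{diag}(\kappa^{-1},1), & b_2&=h(-e,0,1).
\end{aligned}
$$

In each case $b_i^\top\Sigma_i^{-1}b_i\le1$, so these are instances. The two moments of a word of length $\ell$ differ by a multiple of $e^\top J\Gamma^{\ell-2}e$, which vanishes for $\ell\le k$.

The trained parameter is $h\big((2p-1)\Gamma^{-1}e,\,u,\,u'\big)$, where

$$
u=\frac p{1-2h(1-p)},\qquad u'=\frac{1-p}{1-2hp}.
$$

Thus $F_{P^\pm}(p)=\bar F(p)\mp h\xi(2p-1)$, with

$$
\bar F(p)=\tfrac{h^2}2(2p-1)^2+h^2(u^2+u'^2)+h(u+u').
$$

Put $z=p(1-p)$. Then $(2p-1)^2=1-4z$, $u^2+u'^2\ge1-2z$ and $u+u'\ge1+4hz$. The terms in $z$ cancel, so $\bar F(p)\ge\bar F(0)=\bar F(1)$.

The optimum is therefore $p=1$ for $P^+$ and $p=0$ for $P^-$, with common value $\bar F(0)-h\xi$. The average regret of any $p$ is at least $h\xi$. ∎

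## 5 Discussion

**Do optimal weights transfer within a family?** Not automatically. The hard instances behind Theorem 1 look the same to the proxy but have opposite optimal mixtures at full scale. When a proxy is large enough to be informative, its own optimal weights may still be the wrong way to use it. With unlimited data and $D=d^{1-a}$, direct transfer can have constant regret for every $a>0$, while MomentMix has limiting regret $e^{-\Omega(1/a)}$ as $a\to0$.

**How should a budget be spent?** In Theorem 1, model size and training data enter only through their product. Training examples beyond order $d$ per source do not move the thresholds, so more data cannot make up for a model that is too small. A cheaper proxy also needs more validation data: to keep the moments of length $k$ visible after halving $c$, one must multiply $n_0$ by $2^{k-1}$.

## 6 Conclusion

For Gaussian least squares, a proxy experiment is worth exactly the mixed moments that it makes visible, and rule (3) says which those are. This yields matching thresholds in model size, training data and validation data, together with an estimator that reaches them.

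## Limitations

The results concern linear models with well-conditioned Gaussian features, and they represent a small model by random features. The lower bounds persist in any larger class of distributions. The upper bounds are not claimed for neural networks, and no experiments were run. Rapidly decaying spectra may make proxies far more useful than this worst case. The effect of different pre-training corpora, raised by Pan et al., is not modeled.

The number of sources and the order $k$ are fixed. The constant $C_{\kappa,m,k}$ grows quickly, and the last step of Algorithm 1 is a nonconvex problem in $m$ variables. The lower bounds require $c\to0$. Theorem 2 gives two-sided bounds, rather than a limit, when some strength stays of constant order.

## Appendix A. Important Lemmas

Besides Isserlis' formula and Pinsker's inequality, we use four standard facts.

- **(F1)** (Davidson and Szarek, 2001.) For an $a\times b$ standard Gaussian matrix with $a\ge b$, all singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
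- **(F2)** (Gross, 1975.) If $q$ is Gaussian with precision at least $\lambda I$, then $\mathrm{KL}(f\|q)\le\frac1{2\lambda}\mathbb E_f\|\nabla\log(f/q)\|^2$ for every smooth positive density $f$.
- **(F3)** (Devroye et al., 2018.) For $\Lambda,\Lambda'\succ0$, $\mathrm{TV}(N(0,\Lambda),N(0,\Lambda'))\le\frac32\|\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}-I\|_F$.
- **(F4)** (Fan, 1953.) Let $\phi(\pi,\lambda)$ be affine in each argument on a product of convex sets. If the set of $\pi$ is compact and $\phi$ is continuous in $\pi$, then $\min_\pi\sup_\lambda\phi=\sup_\lambda\min_\pi\phi$.

**Proof of Lemma 1.** Let $T_j$ be the Chebyshev polynomials and put $u_j=T_{|j|}\big((\mu I-\Sigma_p)/h\big)b_p$, so that $\|u_j\|\le1$. By (4), $\Sigma_p^{-1}b_p=\sqrt\kappa\sum_{j\in\mathbb Z}\rho^{|j|}u_j$. Define

$$
F^{(k)}_P(p)=\kappa\!\!\sum_{|j|+|j'|\le k-3}\!\!\rho^{|j|+|j'|}u_j^\top\Sigma_0u_{j'}\;-\;2\sqrt\kappa\!\sum_{|j|\le k-2}\!\rho^{|j|}b_0^\top u_j . \tag{5}
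$$

This has the stated form. The omitted terms total at most

$$
\kappa\sum_{l\ge\max(k-2,0)}(4l+1)\rho^l+4\sqrt\kappa\sum_{l\ge k-1}\rho^l\le C_\kappa k\rho^k.\qquad∎
$$

**Proof of Lemma 2.** By polar decomposition, $S=O(G^\top G)^{1/2}$ is standard Gaussian, and $z=S^\top x$. Let $S_j$ be its $j$th block of columns and put $\Pi_j=S_jS_j^\top/q$. With hats denoting averages over the successive minibatches,

$$
\hat M_\omega=\hat b_1^\top\Pi_1\hat\Sigma_2\Pi_2\cdots\hat\Sigma_{\ell-1}\Pi_{\ell-1}\hat b_\ell .
$$

The $2\ell-1$ factors are independent and $\mathbb E\Pi_j=I$, so the estimate is unbiased.

Each factor $\Phi$ has $\|\mathbb E\Phi\|\le1$ and is an average of some number $B\le d$ of independent terms. Gaussian fourth moments give $\operatorname{Var}(u^\top\Phi u')\le3\|u\|^2\|u'\|^2/B$. Summing over coordinates gives $\mathbb E\|\Phi u\|^2\le(1+3d/B)\|u\|^2$.

Reveal the factors from right to left, and let $B_1,B_2,\dots$ be their sizes. Orthogonality of martingale increments yields

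$$
\operatorname{Var}\hat M_\omega\le\sum_j\frac3{B_j}\prod_{l<j}\Big(1+\frac{3d}{B_l}\Big)\le\frac1d\prod_j\Big(1+\frac{3d}{B_j}\Big)\le\frac1d\prod_j\frac{4d}{B_j}.
$$

Since $\ell\le s_\omega\le\min(D,n_{i_1},\dots,n_{i_\ell})$, the blocks have size at least $D/(2\ell)$ and the minibatches have size at least $n_{i_j}/(2\ell)$. The claim follows from (2). ∎

**Lemma 3.** Let $\mathcal W$ be finite and $\varepsilon>0$. There are $\tau>0$ and a measurable rule $\hat M\mapsto\pi$ such that $\mathbb E_\pi\mathrm{Reg}_P\le R(\mathcal W)+\varepsilon$ for every instance $P$, of any dimension, with $\|\hat M-M_{\mathcal W}(P)\|\le\tau$.

*Proof.* Choose $L$ at least the length of every word in $\mathcal W$, with $C_\kappa L\rho^L\le\varepsilon/8$. Project the features of $P$ onto the span of all vectors $\Sigma_{i_1}\cdots\Sigma_{i_j}b_i$ with $0\le j\le L$. Then append independent standard normal features to reach dimension $r=(m+1)^{L+2}$. The result is an instance with the same moments up to length $L$. By Lemma 1, its regret is uniformly within $\varepsilon/2$ of that of $P$.

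It therefore suffices to achieve $R(\mathcal W)+\varepsilon/2$ on the compact set of instances of dimension $r$. For each moment vector $M$ attained there, choose $\pi_M$ whose worst regret on the instances with moments $M$ is below this value. By compactness and continuity, the same bound holds when the moments are within some distance $3\tau_M>0$ of $M$.

Cover the attained vectors by finitely many open balls with centers $M$ and radii $\tau_M$, and let $\tau$ be the smallest radius. Given $\hat M$, use $\pi_M$ for the first center with $\|\hat M-M\|\le2\tau_M$. If $\|\hat M-M_{\mathcal W}(P)\|\le\tau$, such a center exists and lies within $3\tau_M$ of $M_{\mathcal W}(P)$. ∎

For the next lemma, let $X_0,\dots,X_m$ be independent standard Gaussian matrices of finite sizes $N_i\times D$. Put $Z_i=X_i/\sqrt d$, $\gamma=D/d$ and $\nu_i=N_i/d$. For a single letter, set $Q_{(i)}=I_{N_i}$ and $H_{(i)}=Z_i^\top$. If $\omega$ begins with $i_1$, define the matrices for the longer word $i\omega$ by

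$$
Q_{i\omega}=Z_iH_\omega-\gamma\,\mathbf 1\{i=i_1\}\,Q_\omega,\qquad H_{i\omega}=Z_i^\top Q_{i\omega}-\nu_iH_\omega . \tag{6}
$$

**Lemma 4.** For every word $\omega=(i_1,\dots,i_\ell)$,

$$
\mathbb E\|Q_\omega\|_F^2+\mathbb E\|H_\omega\|_F^2\le C_\ell\,d\,\gamma^{\ell-1}\prod_{j=1}^\ell\nu_{i_j}.
$$

*Proof.* Given a matrix product $G_1\cdots G_e$, choose any collection of disjoint adjacent pairs $(j,j+1)$ and replace each chosen pair by $-\mathbb E[G_jG_{j+1}]$. Call the sum over all such collections the *corrected product*.

Splitting according to whether the first pair is chosen gives recursion (6). Hence $Q_\omega$ is the corrected product of

$$
Z_{i_1}Z_{i_2}^\top Z_{i_2}Z_{i_3}^\top\cdots Z_{i_{\ell-1}}Z_{i_\ell}^\top ,
$$

and $H_\omega$ is the corrected product with an extra factor $Z_{i_1}^\top$ in front.

View such a product as a path with $e$ edges. Its vertex $j$ is labeled from an index set $I_j$, which is either the set of features or the set of examples of one distribution. The squared Frobenius norm is a sum over labelings of the cycle formed by gluing two copies of the path at their endpoints.

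By Isserlis' formula, the expected squared norm of the uncorrected product is a sum over perfect matchings of the $2e$ edges. Each matching contributes $d^{-e}$ times the number of labelings in which matched edges refer to the same Gaussian entry. Replacing an adjacent pair by its expectation restricts the sum to matchings that contain this pair. By inclusion–exclusion, the corrected product retains exactly the matchings with no adjacent pair inside either copy.

In such a matching, every interior vertex must share its label with another vertex of the cycle. Indeed, an edge at that vertex is matched to an edge that does not meet it. So the number of labelings is at most the product of $|I_j|^{1/2}$ over the interior vertices of both copies, times $|I_0||I_e|$. This equals $\prod_{j=0}^e|I_j|$.

The expected squared norm is therefore at most $(2e-1)!!\,d^{-e}\prod_j|I_j|$. For $Q_\omega$ we have $e=2\ell-2$ and $\prod_j|I_j|=D^{\ell-1}\prod_jN_{i_j}$. For $H_\omega$ there is one more edge and one more feature vertex, giving a further factor $\gamma\le1$. ∎

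## Appendix B. Indistinguishable Instances

Recall that $\mathcal W^+=\{\omega:s_\omega\not\to0\}$.

**Lemma 5.** Suppose $D\max_in_i/d^2\to0$. Let $(P^\alpha)$ be a fixed finite family of instances of dimension $r$ with common matrices $\Sigma_0,\dots,\Sigma_m$. Let $\mathcal I$ be the set of indices $i$ for which $b_i$ depends on $\alpha$. Assume that only finitely many words of $\mathcal W^+$ end in a letter of $\mathcal I$, and that the moments of these words do not depend on $\alpha$. Then for every probability vector $\lambda$,

$$
\liminf\mathcal R\ \ge\ \min_p\sum_\alpha\lambda_\alpha\mathrm{Reg}_{P^\alpha}(p).
$$

*Proof.* We draw $\alpha\sim\lambda$ and construct a random $d$-dimensional instance whose regret is close to $\mathrm{Reg}_{P^\alpha}$. We then show that the proxy data are asymptotically independent of $\alpha$. Constants $C$ do not depend on $d$, $D$ or the $N_i$.

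**Step 1: making the constraints strict.** Fix a small $\eta>0$. Replace $\Sigma_i$ by $(1-\eta)\Sigma_i+\eta\mu I$, replace $b_i$ by $(1-\eta)b_i$, and give every label variance $v=1-\eta/2$. The joint covariance of $(x,y)$ then dominates $\eta\operatorname{diag}(\mu I,1/2)$. Hence

$$
\kappa^{-1}I\prec\Sigma_i\prec I,\qquad b_i^\top\Sigma_i^{-1}b_i<v<1,
$$

and the regrets have changed by $O(\eta)$. Set

$$
A_i=I-\Sigma_i,\qquad \bar M_\omega=b_{i_1}^\top A_{i_2}\cdots A_{i_{\ell-1}}b_{i_\ell}.
$$

The number $\bar M_\omega$ is a linear combination of the original moments of words obtained from $\omega$ by deleting interior letters. Deleting a letter cannot decrease the strength. So $\bar M_\omega$ does not depend on $\alpha$ when $\omega\in\mathcal W^+$ ends in $\mathcal I$.

**Step 2: planting.** Let $U\in\mathbb R^{d\times r}$ have independent $N(0,1/d)$ entries. Give distribution $i$ feature covariance $I-UA_iU^\top$, cross-covariance $Ub_i$ and label variance $v$. Since $U^\top U\to I$ in probability, this is an instance with probability tending to one. Its regret converges in probability, uniformly in $p$, to that of the $r$-dimensional instance.

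To handle large samples, fix a large integer $K$. For each $i$ with $N_i>Kd$, draw $Kd$ full examples from distribution $i$. Replace that distribution by the centered Gaussian with their empirical second-moment matrix. By (F1), this moves the covariance by $O(K^{-1/2})$ in operator norm, with probability tending to one.

Multiply the features of all distributions by a fixed factor $1-O(K^{-1/2})$ to restore $\Sigma_i\preceq I$. For large $K$, the strict inequalities of Step 1 preserve the other constraints. The regret changes by $O(K^{-1/2})$. On the event of vanishing probability where the construction fails, use any fixed instance. The resulting prior is independent of $O$.

The learner's data can now be simulated from $\min(N_i,Kd)$ projected examples of each *planted* distribution. For a replaced distribution, these examples determine the projected Gaussian law, from which any number of samples can be drawn. For the others, they are the data, up to the known scaling.

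It remains to show that the projected planted data are asymptotically independent of $\alpha$ when $N_i\le Kn_i$. We assume this bound from now on. Put

$$
\bar N=\sum_iN_i,\qquad \epsilon=\frac{\sqrt{\bar ND}}d\to0,\qquad t=\min(\epsilon^{-1/2},d^{1/4})\to\infty .
$$

The law of the projected data depends on $(O,U)$ only through $V=O^\top U$. This $D\times r$ matrix has independent $N(0,1/d)$ entries and is independent of $O$, so $O$ can be discarded. From here on, $x$ denotes a projected feature vector.

Write $E=V^\top V-\gamma I$. Gaussian moment bounds give

$$
\mathbb E\|V\|^4\le C\gamma^2,\qquad\mathbb E\|E\|_F^4\le CD^2/d^4. \tag{7}
$$

So the event $\mathcal G=\{\|E\|_F\le t\sqrt D/d\}$ has probability tending to one. On it, $\|V\|^2\le\min(2t\gamma,\,1+d^{-1/4})$.

**Step 3: the features are nearly pure noise.** Given $V$, the features from distribution $i$ are $N(0,I-VA_iV^\top)$. Let $X_i$ be their $N_i\times D$ matrix, and stack the $X_i$ into $X$.

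Condition $V$ on $\mathcal G$, and let $V'$ be an independent copy. A Gaussian integral gives the $\chi^2$-divergence of $X$ from a standard Gaussian matrix:

$$
1+\chi^2=\mathbb E\prod_i\det\big(I-VA_iV^\top V'A_iV'^\top\big)^{-N_i/2}\le\mathbb E\exp\big(C\bar N\|V^\top V'\|_F^2\big).
$$

The inequality holds because $\|A_i^{1/2}V^\top V'A_i^{1/2}\|$ is bounded away from one.

Removing the conditioning on $V'$ costs a factor $1+o(1)$. Given $V$, the matrix $V^\top V'$ is then a centered Gaussian vector of fixed dimension with covariance at most $(2t\gamma/d)I$. Since $\bar Nt\gamma/d=t\epsilon^2\to0$, we get $\chi^2\to0$. Thus $X$ is within $o(1)$ of a standard Gaussian matrix in total variation.

**Step 4: freezing the Gram matrix.** By the Woodbury identity, an example from distribution $i$ can be generated as

$$
x\sim N\big(0,(I+VB_iV^\top)^{-1}\big),\qquad y\mid x\sim N(x^\top V\theta_i,\ \sigma_i^2), \tag{8}
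$$

where, with $W=V^\top V$,

$$
B_i=(A_i^{-1}-W)^{-1},\qquad\theta_i=(I-A_iW)^{-1}b_i,\qquad\sigma_i^2=v-b_i^\top W\theta_i .
$$

The *frozen model* is (8) with $W$ replaced by $\gamma I$ in these three formulas. From now on, $B_i,\theta_i,\sigma_i$ denote the frozen values. Uniformly in $\gamma\in(0,1]$,

$$
A_i\preceq B_i\preceq CI,\qquad\|\theta_i\|\le C,\qquad\sigma_i^2\ge v-b_i^\top\Sigma_i^{-1}b_i>0 .
$$

On $\mathcal G$, the joint precision matrices of $(x,y)$ in the two models have eigenvalues in $[1/C,C]$ and differ by at most $C\|E\|_F$ in Frobenius norm. The same then holds for the covariances. Applying (F3) to all $\bar N$ examples bounds the total variation distance by $C\sqrt{\bar N}\|E\|_F\le Ct\epsilon\to0$. We may therefore work in the frozen model, which is defined for every $V$.

**Step 5: the posterior is nearly Gaussian.** In the frozen model, the density $f_X$ of $V$ given $X$ satisfies

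$$
\log f_X(V)=\text{const}-\frac d2\|V\|_F^2-\frac12\sum_i\operatorname{tr}(B_iV^\top X_i^\top X_iV)+\sum_i\frac{N_i}2\log\det(I+B_iV^\top V).
$$

Replace each log-determinant by $\operatorname{tr}(A_iV^\top V)$. This gives a centered Gaussian $q_X$ on $\mathbb R^D\otimes\mathbb R^r$ with precision $d\,\boldsymbol\Omega$, where

$$
\boldsymbol\Omega=I+\sum_i\big(Z_i^\top Z_i\otimes B_i-\nu_iI_D\otimes A_i\big),\qquad Z_i=X_i/\sqrt d,
$$

provided that $\boldsymbol\Omega\succ0$.

By Step 3 and (F1), with probability tending to one we have $\|Z_i\|\le C$ and

$$
X_i^\top X_i\succeq\big(N_i-2\sqrt{N_i}(\sqrt D+t)\big)I\quad\text{for all } i.
$$

When $N_i<D$, the second bound is trivial because its right side is negative. It gives $Z_i^\top Z_i\succeq(\nu_i-4t\epsilon)I$. Since $B_i\succeq A_i\succ0$, we obtain $\boldsymbol\Omega\succeq I/2$ for large $d$. Call this event $\mathcal E$.

Using $B_i^{-1}+V^\top V=A_i^{-1}+E$, we compute

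$$
\nabla\log\frac{f_X}{q_X}=\sum_iN_iV\big[(A_i^{-1}+E)^{-1}-A_i\big]=-\sum_iN_iV(B_i^{-1}+V^\top V)^{-1}EA_i .
$$

Its Frobenius norm is at most $C\bar N\|V\|\|E\|_F$ for every $V$. Apply (F2) and average over $X$. The average of the posterior is the prior, so (7) gives

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(f_X\|q_X)\big]\le\frac{C\bar N^2}d\,\mathbb E\big[\|V\|^2\|E\|_F^2\big]\le C\epsilon^4\to0 .
$$

Let $\mathbf A$, $\mathbf B$ and $\mathbf b$ be block diagonal, with one block $A_i$, $B_i$ or $b_i$ for each example from distribution $i$. Thus $\mathbf b$ has size $\bar Nr\times\bar N$. Put

$$
\mathbf Z=\frac X{\sqrt d}\otimes I_r,\qquad\mathbf C=I_D\otimes\sum_i\nu_iA_i,\qquad\boldsymbol\Theta=(I-\gamma\mathbf A)^{-1}\mathbf b,
$$

so that $\boldsymbol\Omega=I-\mathbf C+\mathbf Z^\top\mathbf B\mathbf Z$.

By Steps 3–5 and Pinsker's inequality, the data are within $o(1)$ in total variation of the following law. The matrix $X$ is standard Gaussian, and on $\mathcal E$ the label vector given $X$ is $N(0,\Lambda)$, with

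$$
\Lambda=vI-\gamma\,\mathbf b^\top\boldsymbol\Theta+\boldsymbol\Theta^\top\mathbf Z\boldsymbol\Omega^{-1}\mathbf Z^\top\boldsymbol\Theta\ \succeq\ \big(\min_i\sigma_i^2\big)I . \tag{9}
$$

The index $\alpha$ enters this law only through $\mathbf b$.

**Step 6: expanding the label covariance in words.** Work on $\mathcal E$. Define

$$
\mathbf H=\boldsymbol\Omega^{-1}\mathbf Z^\top\boldsymbol\Theta,\qquad\mathbf Y=(I-\gamma\mathbf A)^{-1}(\mathbf Z\mathbf H-\gamma\mathbf b).
$$

Then $\Lambda=vI+\mathbf b^\top\mathbf Y$. Since $\mathbf B=\mathbf A(I-\gamma\mathbf A)^{-1}$, we also have $\mathbf b-\mathbf A\mathbf Y=\boldsymbol\Theta-\mathbf B\mathbf Z\mathbf H$. Therefore

$$
\mathbf Y=\mathbf Z\mathbf H-\gamma(\mathbf b-\mathbf A\mathbf Y),\qquad\mathbf H=\mathbf Z^\top(\mathbf b-\mathbf A\mathbf Y)+\mathbf C\mathbf H. \tag{10}
$$

We solve (10) order by order. Start from $\mathbf T_1=\mathbf b$ and $\mathbf H_1=\mathbf Z^\top\mathbf b$, and set

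$$
\mathbf Y_{\ell+1}=\mathbf Z\mathbf H_\ell-\gamma\mathbf T_\ell,\qquad\mathbf T_{\ell+1}=-\mathbf A\mathbf Y_{\ell+1},\qquad\mathbf H_{\ell+1}=\mathbf Z^\top\mathbf T_{\ell+1}+\mathbf C\mathbf H_\ell .
$$

Induction with (6) gives

$$
\begin{aligned}
\mathbf Y_\ell&=(-1)^\ell\sum_{|\omega|=\ell}Q_\omega\otimes A_{i_2}\cdots A_{i_{\ell-1}}b_{i_\ell},\\
\mathbf H_\ell&=(-1)^{\ell-1}\sum_{|\omega|=\ell}H_\omega\otimes A_{i_1}\cdots A_{i_{\ell-1}}b_{i_\ell}.
\end{aligned} \tag{11}
$$

Here $Q_\omega$ occupies the rows of distribution $i_1$, and both $Q_\omega$ and $H_\omega$ occupy the columns of distribution $i_\ell$. All other entries are zero.

Fix $L\ge2$ larger than the length of every word of $\mathcal W^+$ that ends in $\mathcal I$. Consider the truncation errors $\mathbf Y'=\mathbf Y-\sum_{\ell=2}^L\mathbf Y_\ell$ and $\mathbf H'=\mathbf H-\sum_{\ell=1}^L\mathbf H_\ell$. Subtracting the summed recursion from (10) gives

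$$
(I-\gamma\mathbf A)\mathbf Y'=\mathbf Z\mathbf H'+\mathbf Y_{L+1},\qquad\boldsymbol\Omega\mathbf H'=\mathbf C\mathbf H_L-\mathbf Z^\top\mathbf B\mathbf Y_{L+1}.
$$

On $\mathcal E$, the matrices $\mathbf Z$, $\mathbf B$, $\mathbf C$, $\boldsymbol\Omega^{-1}$ and $(I-\gamma\mathbf A)^{-1}$ have bounded operator norms. Let $\|\cdot\|_{\mathcal I}$ be the Frobenius norm restricted to the columns of the distributions in $\mathcal I$. The identities above hold column by column, so

$$
\Big\|\Lambda-vI-\sum_{2\le|\omega|\le L}(-1)^{|\omega|}\bar M_\omega Q_\omega\Big\|_{\mathcal I}\le C\big(\|\mathbf Y_{L+1}\|_{\mathcal I}+\|\mathbf H_L\|_{\mathcal I}\big). \tag{12}
$$

Only words ending in $\mathcal I$ contribute to these columns.

**Step 7: conclusion.** Since $N_i\le Kn_i$, Lemma 4 shows that $\|Q_\omega\|_F$ and $\|H_\omega\|_F$ tend to zero in probability for each $\omega\notin\mathcal W^+$. By (11) and the choice of $L$, the right side of (12) tends to zero in probability.

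Now compare two indices $\alpha$ and $\alpha'$. In the sum in (12), the words of $\mathcal W^+$ that end in $\mathcal I$ have equal coefficients by Step 1. The remaining words that end in $\mathcal I$ have vanishing $Q_\omega$. Hence $\|\Lambda^\alpha-\Lambda^{\alpha'}\|_{\mathcal I}\to0$ in probability.

By (9), the two covariances agree in every entry whose row and column both lie outside $\mathcal I$. They are symmetric, so $\|\Lambda^\alpha-\Lambda^{\alpha'}\|_F\to0$ in probability. By (F3) and the lower bound in (9), the total variation distance between the two laws of the data tends to zero.

The law of any output $\hat p$ is thus asymptotically the same for every $\alpha$, uniformly over learners. Regret is bounded, so the Bayes regret is at least

$$
\min_p\sum_\alpha\lambda_\alpha\mathrm{Reg}_{P^\alpha}(p)-O(\eta)-O(K^{-1/2})-o(1).
$$

Let $d\to\infty$, then $K\to\infty$, and then $\eta\to0$. ∎

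## Appendix C. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** (i) Every word used by Algorithm 1 has strength $n_0c^{\ell-1}\ge n_0c^{k-1}\ge k$, so Lemma 2 applies. The number of words and the coefficients in (5) depend only on $\kappa,m,k$. The estimated polynomial therefore satisfies

$$
\mathbb E\sup_p|\hat F^{(k)}(p)-F^{(k)}_P(p)|\le C_{\kappa,m,k}\,(n_0c^{k-1})^{-1/2}.
$$

A minimizer of $\hat F^{(k)}$ has regret at most $2\sup_p|\hat F^{(k)}(p)-F_P(p)|$. Lemma 1 completes the bound.

(ii) The hypothesis implies $c\to0$. Take the pair from Proposition 2, for which $\mathcal I=\{0\}$. Since $n_0\le n_1$, a word of length $\ell$ ending in $0$ has strength at most $n_0c^{\ell-1}$. It can belong to $\mathcal W^+$ only if $\ell\le k$, and then the two instances agree on its moment. Lemma 5 with equal weights gives $\liminf\mathcal R\ge h\rho^k$. ∎

**Proof of Corollary 1.** If $\log(1/c)/\log n_0\to0$, then $n_0c^{k-1}\to\infty$ for every $k$, and part (i) gives $\mathcal R\to0$. Otherwise $n_0c^k\to0$ along a subsequence for some $k$, and part (ii) applies along that subsequence. For the last claim, $k=\lceil1/\beta\rceil$ satisfies $\beta(k-1)<1<\beta k$, so both parts apply. ∎

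**Proof of Theorem 2.** By (2), $s_\omega\le d^{1-\delta(|\omega|-1)}$. Hence $\mathcal W^-\subseteq\mathcal W^+$ are finite.

For the upper bound, estimate the moments in $\mathcal W^-$ by step 2 of Algorithm 1. By Lemma 2, the estimates are consistent uniformly over instances. Apply the rule of Lemma 3. Since regret is bounded, $\limsup\mathcal R\le R(\mathcal W^-)+\varepsilon$ for every $\varepsilon>0$.

For the lower bound, fix $\varepsilon>0$ and choose a moment vector $M$ that attains the supremum defining $R(\mathcal W^+)$ to within $\varepsilon/2$. Apply (F4), with $\pi$ ranging over distributions on $\Delta_m$ and $\lambda$ over finitely supported distributions on the instances with moments $M$. This gives finitely many instances $P^\alpha$ that agree on $\mathcal W^+$, and weights $\lambda_\alpha$, such that

$$
\min_p\sum_\alpha\lambda_\alpha\mathrm{Reg}_{P^\alpha}(p)\ge R(\mathcal W^+)-\varepsilon .
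$$

Give all these instances the common covariances $\bigoplus_\alpha\Sigma_i^\alpha$. For instance $\alpha$, place $b_i^\alpha$ in block $\alpha$ and zeros in the other blocks. This changes neither its moments nor its regret. Lemma 5 now applies and yields $\liminf\mathcal R\ge R(\mathcal W^+)-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
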